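# The True Cost of Binary Search in Accelerated High-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the binary search inside the accelerated Newton method of Monteiro and Svaiter (2013) and its $p$-th order versions. Existing analyses charge $\mathcal O(\log(1/\epsilon))$ oracle calls to every search. To avoid this factor, Kovalev and Gasnikov (2022) and Carmon et al. (2022) redesigned the acceleration scheme. We show that the original scheme is already optimal, provided that each search starts from the previous stepsize and the window of acceptable stepsizes is not too narrow. It then makes $\mathcal O(\epsilon^{-2/(3p+1)})$ oracle calls, including all rejected trials. The factor-two window of the regularized tensor method is wide enough for every $p\ge2$. We also show that some condition on the window is necessary. With a narrow window, fixed independently of $\epsilon$, the same search makes the accelerated Newton method spend $\Omega(\epsilon^{-2/7}\log(1/\epsilon))$ calls.

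## 1 Introduction

Consider the problem
$$f^*=\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is convex and its derivative of order $p\ge2$ is $L_p$-Lipschitz. An oracle returns the Taylor polynomial of degree $p$ at any requested point. In high dimension, a deterministic algorithm needs $\Omega(\epsilon^{-2/(3p+1)})$ calls to solve (1) to accuracy $\epsilon$ (Arjevani et al., 2019).

**Methods with binary search.** Monteiro and Svaiter (2013) introduced the Accelerated Hybrid Proximal Extragradient (A-HPE) framework and its Newton instance, A-NPE. Gasnikov et al. (2019), Bubeck et al. (2019) and Jiang et al. (2019) extended the method to every $p$. These algorithms take $\mathcal O(\epsilon^{-2/(3p+1)})$ iterations, but each iteration must search for a stepsize that satisfies an implicit condition. The known bounds on the cost of this search are logarithmic, including in the later analysis of Huang et al. (2024). Nesterov (2018, Section 4.3.3) argued that this cost may cancel the benefit of the faster rate.

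**Methods without binary search.** Kovalev and Gasnikov (2022) fix the stepsizes in advance and solve each proximal subproblem by an inner loop. They prove that the inner loop has constant length on average. Carmon et al. (2022) guess the stepsize and damp the momentum after a bad guess. Both methods are optimal, and both give up the implicit condition. In their experiments, Carmon et al. also run the original method with bracketing and bisection, whose cost they describe as logarithmic.

### 1.1 Main Contribution: When the Logarithm Is Real

Kovalev and Gasnikov compare an *amortized* bound for their inner loop with a *per-iteration* bound for the binary search. This suggests the following question:

> *What does the binary search cost when it, too, is amortized over the whole run?*

The answer depends on the width of the acceptance window; see Table 1.

**Table 1.** Oracle complexity for large $Q=L_pR^{p+1}/\epsilon$, where $R$ bounds the initial distance to a solution.

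| Method | Reference | Oracle calls |
|---|---|---|
| Any deterministic method | Arjevani et al. (2019) | $\Omega(Q^{2/(3p+1)})$ |
| Fixed stepsizes with an inner loop | Kovalev and Gasnikov (2022) | $\mathcal O(Q^{2/(3p+1)})$ |
| Damped momentum | Carmon et al. (2022) | $\mathcal O(Q^{2/(3p+1)})$ |
| Binary search | Monteiro and Svaiter (2013), Bubeck et al. (2019), Jiang et al. (2019) | $\mathcal O(Q^{2/(3p+1)}\log Q)$ |
| **Binary search, wide window** | **Theorem 2** | $\mathcal O(Q^{2/(3p+1)})$ |
| **Binary search, narrow window (A-NPE)** | **Theorem 3** | $\Omega(Q^{2/7}\log Q)$ |

To our knowledge, Theorem 2 is the first optimal bound for a method that enforces the implicit condition at every iteration. It applies to the near-optimal tensor method exactly as Kovalev and Gasnikov formulate it, and the method needs to know neither $R$ nor $\epsilon$. Both theorems concern the search that starts from the previous stepsize. The searches in the original papers are initialized differently and are not covered.

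The rest of the paper has four parts: **(i)** Section 2 states the assumptions; **(ii)** Section 3 describes the method and its search; **(iii)** Section 4 gives the optimal bound; **(iv)** Section 5 gives the lower bound. All proofs are in the appendix.

## 2 Preliminaries

Norms are Euclidean, and $\Phi_f^p(\cdot\,;y)$ denotes the Taylor polynomial of $f$ of degree $p$ at $y$.

**Assumption 1.** The function $f$ is convex and $p$ times continuously differentiable, and $\nabla^pf$ is $L_p$-Lipschitz in the operator norm, with $L_p>0$.

**Assumption 2.** Problem (1) has a solution $x^*$ with $\|x^0-x^*\|\le R$, and $\nabla f(x^0)\neq0$.

**Definition 1.** A point $\hat x$ is *$\epsilon$-accurate* if $f(\hat x)-f^*\le\epsilon$. An *oracle call* at $y$ returns $\Phi_f^p(\cdot\,;y)$.

We use two results of Nesterov (2021). First,
$$\|\nabla f(x)-\nabla\Phi_f^p(x;y)\|\le \frac{L_p}{p!}\|x-y\|^p.\tag{2}$$
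Second, $\Phi_f^p(x;y)+\frac{pM}{(p+1)!}\|x-y\|^{p+1}$ is convex in $x$ whenever $M\ge L_p$.

The analysis also involves the exact proximal point and the length of the proximal step:
$$P_\nu(y)=\arg\min_x\Big\{f(x)+\frac{\|x-y\|^2}{2\nu}\Big\},\qquad \rho_\nu(y)=\|y-P_\nu(y)\|.$$
We have $\nu\nabla f(P_\nu(y))=y-P_\nu(y)$. Standard consequences of the monotonicity of $\nabla f$ are that $\rho_\nu$ is $1$-Lipschitz, that $\rho_\nu(x^*)=0$, and that $\rho_\nu(y)/\nu$ is nonincreasing in $\nu$.

## 3 Tensor Methods with Binary Search

### 3.1 A-HPE Framework

Fix $\sigma\in(0,1)$, and set $x_f^0=x^0$ and $\beta_{-1}=0$. At iteration $k$, a stepsize $\lambda_k>0$ determines $\eta_k>0$, $\beta_k$, $\alpha_k$ and $x_g^k$ through
$$\beta_k=\beta_{k-1}+\eta_k,\qquad \eta_k^2=\lambda_k\beta_k,\qquad \alpha_k=\eta_k/\beta_k,\qquad x_g^k=\alpha_kx^k+(1-\alpha_k)x_f^k.\tag{3}$$
The framework requires a step $h^k$ with
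$$\|\lambda_k\nabla f(x_g^k+h^k)+h^k\|\le\sigma\|h^k\|,\tag{4}$$
and then sets
$$x_f^{k+1}=x_g^k+h^k,\qquad x^{k+1}=x^k-\eta_k\nabla f(x_f^{k+1}).\tag{5}$$
We write
$$w^k=x^k-x_f^k,\qquad \xi_k=\|h^k\|/\alpha_k,\qquad \omega_k=\alpha_kR+\xi_k.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$, $\sigma$ and the window parameter $\theta$ introduced below. Inequality (6) in the next lemma is due to Monteiro and Svaiter (2013).

**Lemma 1.** *Iterations (3)–(5) satisfy*
$$2\beta_k\big(f(x_f^{k+1})-f^*\big)+\|x^{k+1}-x^*\|^2+(1-\sigma^2)\sum_{l=0}^k\xi_l^2\le R^2.\tag{6}$$
*Moreover, $\|w^k\|\lesssim R$ and $\|w^{k+1}-w^k\|\lesssim\omega_k$.*

### 3.2 The Tensor Step and the Search

Let either $M\ge L_p$, or $p=2$ and $M=0$. Define
$$h_\lambda(y)=\arg\min_h\Big\{\Phi_f^p(y+h;y)+\frac{\|h\|^2}{2\lambda}+\frac{pM}{(p+1)!}\|h\|^{p+1}\Big\},\qquad H=\frac{pM+L_p}{\sigma\,p!}.$$
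By (2) and the optimality condition, $h=h_\lambda(y)$ satisfies (4) whenever $H\lambda\|h\|^{p-1}\le1$. To keep the stepsize from being too small, the method fixes $\theta\in(0,1)$ and requires
$$\theta\le H\lambda\|h\|^{p-1}\le1.\tag{7}$$
We call (7) the *window*. The condition is implicit because the point $y=x_g^k$ depends on $\lambda$.

The choice $M\ge L_p$, $\theta=1/2$ gives Algorithm 2 of Kovalev and Gasnikov (2022). The choice $p=2$, $M=0$ gives A-NPE with exact Newton steps, where any $\theta\in(0,1)$ is allowed. Algorithm 1 solves (7) by doubling or halving the previous stepsize and then bisecting.

**Algorithm 1** (tensor method with binary search)

*Input:* $x^0$ and an arbitrary $\lambda_{-1}>0$. For $k=0,1,2,\dots$:

1. Set $\lambda=\lambda_{k-1}$, $\lambda^-=0$ and $\lambda^+=\infty$.
2. Make a *trial*. Compute $y=x_g^k$ from (3) with stepsize $\lambda$. Compute $h=h_\lambda(y)$ and $\zeta=H\lambda\|h\|^{p-1}$. If $\zeta\le1$, update the current answer to $\hat x=y+h$.
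3. If $\theta\le\zeta\le1$, *accept*: set $\lambda_k=\lambda$ and $h^k=h$, apply (5), and start the next iteration.
4. If $\zeta<\theta$, call the trial *small* and set $\lambda^-=\lambda$. If $\zeta>1$, call it *large* and set $\lambda^+=\lambda$.
5. Replace $\lambda$ by $2\lambda$ if $\lambda^+=\infty$, and by $(\lambda^-+\lambda^+)/2$ otherwise. Return to line 2.

Let $T^k$ be the number of trials in iteration $k$. Iteration $k\ge1$ costs at most $T^k+1$ oracle calls. Iteration $0$ costs two calls, because all its trials have $y=x^0$.

Let $b_k$ count the *bisection trials*, that is, those made while $0<\lambda^-<\lambda^+<\infty$. The other trial stepsizes form a geometric progression starting at $\lambda_{k-1}$. Hence
$$T^k\le 2+|\log_2(\lambda_k/\lambda_{k-1})|+b_k.\tag{8}$$

### 3.3 Where the Logarithm Comes From

The following picture is informal. In a worst-case run of $K$ iterations, $\alpha_k$ is of order $1/K$ and $\xi_k$ is of order $R/\sqrt K$. The search moves $y$ along a segment of length about $R/K$. The outcome of a trial can change when $y$ moves by $\|h^k\|\approx R/K^{3/2}$. A bound that treats each iteration separately must therefore allow about $\log\sqrt K$ bisection trials, even if $\lambda_k$ is already known up to a factor of two.

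## 4 Optimal Complexity for Wide Windows

### 4.1 The Key Idea

A long bisection shows that the gradient changes abruptly along the search direction $w^k$. By convexity, the slope $\langle\nabla f,w^k\rangle$ must then jump *upward*. Measured in units of the gradient norm, the jump is at least of order $2^{b_k}\xi_k$.

The slope of a convex function cannot decrease along a line. It can decrease along the trajectory only because the trajectory turns, and Lemma 1 bounds the turning at iteration $k$ by about $\xi_k$. This suggests that $\sum_k2^{b_k}\xi_k$ is at most of order $\sum_k\xi_k$, so that $b_k$ is bounded on average. Gradient norms may vary greatly during a run, so we make this comparison only between iterations of the same scale.

The idea of paying for an inner loop with (6) comes from Kovalev and Gasnikov (2022). Monteiro and Svaiter (2013) already compare trials with exact proximal steps in their per-iteration bound. The closest argument to our slope estimate that we know is in Dorn (2026, Lemma 4.2). It telescopes second differences of $f$ along a fixed-stepsize trajectory to bound the initial errors of proximal subproblems.

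### 4.2 What a Rejected Trial Certifies

**Definition 2.** The window is *wide* in either of the following cases:

- **(i)** $M\ge L_p$ and $\theta\le1-L_p/(2M)$;
- **(ii)** $p=2$, $M=0$ and $\theta\le1/(1+2\sigma)$.

In particular, $\theta=1/2$ is wide for all $p\ge 2$, $M\ge L_p$ and $\sigma\in(0,1)$. For A-NPE it is wide when $\sigma\le1/2$. **We assume a wide window for the rest of Section 4.**

Let $r(\lambda)=(H\lambda)^{-1/(p-1)}$. Accepted steps satisfy $\|h^k\|\asymp r(\lambda_k)$. The next lemma shows that the exact proximal step distinguishes small trials from large ones.

**Lemma 2.** *There are $c_0\in[1/2,1]$ and $0<c_-<c_+$, with $c_\pm$ depending only on $p,\sigma,\theta$, such that for every $y$ and $\lambda$:*

- *if the trial $(y,\lambda)$ is small, then $\rho_{c_0\lambda}(y)\le c_-\,r(\lambda)$;*
- *if it is large, then $\rho_{c_0\lambda}(y)\ge c_+\,r(\lambda)$.*

### 4.3 Long Searches Are Rare

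Let $G_k=r(\lambda_k)/\lambda_k$, which is the scale of the gradient at iteration $k$.

**Lemma 3.** *An iteration can fail to terminate only by doubling $\lambda$ forever, and iteration $0$ terminates. Moreover, there is $b^*\lesssim1$ such that every completed iteration $k\ge1$ with $b_k\ge b^*$ admits numbers $\alpha_k^\pm$ and points $P_k^\pm$ with the following properties, where $g_k^\pm=\nabla f(P_k^\pm)$:*
$$|\alpha_k^\pm-\alpha_k|\le\alpha_k/8,\qquad \|P_k^\pm-x_f^k-\alpha_k^\pm w^k\|\lesssim\alpha_k\xi_k,\qquad \|g_k^\pm\|\lesssim G_k,\tag{9}$$
$$\langle g_k^+-g_k^-,w^k\rangle\gtrsim2^{b_k}G_k\xi_k.\tag{10}$$

Summing these jumps along the trajectory gives the main estimate.

**Lemma 4.** *Let $E$ be a finite interval of completed iterations $k\ge1$. Let $\mathcal C\subseteq E$ be a set on which $b_k\ge b^*$, the values $\alpha_k$ differ by at most a factor of two, and $G_k\asymp G$ for some $G>0$. Then*
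$$\sum_{k\in\mathcal C}2^{b_k}\xi_k\lesssim R+\sum_{l\in E}\omega_l.$$

### 4.4 The Total Cost

Define $N_k=(HR^{p-1}\beta_k)^{2/(3p+1)}$. Up to a constant, this is the classical bound on the number of iterations needed to reach the weight $\beta_k$. It turns out to bound the number of trials as well.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let the window be wide. If Algorithm 1 completes iteration $K$, then*
$$\sum_{k=1}^K2^{b_k/5}\lesssim N_K\qquad\text{and}\qquad\sum_{k=1}^KT^k\lesssim N_K.$$

Thus only $\mathcal O(2^{-b/5}N_K)$ of these iterations make $b$ or more bisection trials.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let the window be wide. There is $C=C(p,\sigma,\theta)$ such that, for every $\epsilon>0$ and $\lambda_{-1}>0$, the answer $\hat x$ of Algorithm 1 is $\epsilon$-accurate after at most*
$$C\Big(1+\big(HR^{p+1}/\epsilon\big)^{\frac2{3p+1}}\Big)$$
*oracle calls, and remains so afterwards.*

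For $M=L_p$ and $\sigma=\theta=1/2$, the bound is $\mathcal O\big(1+(L_pR^{p+1}/\epsilon)^{2/(3p+1)}\big)$, with a constant depending only on $p$. This matches the lower bound of Arjevani et al. (2019). The same holds for A-NPE with $\sigma=\theta=1/2$.

## 5 A Lower Bound for Narrow Windows

One might expect that narrowing the window by a constant factor adds only a constant number of trials per iteration. The next theorem shows that this is false.

**Theorem 3.** *Let $p=2$, $M=0$ and $\sigma\in(0,1)$. There are $\theta_0\in(0,1)$ and $c,Q_0>0$, depending only on $\sigma$, with the following property. Let $\theta\in[\theta_0,1)$, and let $L_2,R,\lambda_{-1},\epsilon>0$ satisfy $Q=L_2R^3/\epsilon\ge Q_0$. Then there is a function satisfying Assumptions 1 and 2, in dimension $\mathcal O(Q^{2/7})$, on which Algorithm 1 makes at least*
$$c\,Q^{2/7}\log Q$$
*oracle calls before $\hat x$ becomes $\epsilon$-accurate.*

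In the construction, a large quadratic term keeps the points $x_f^k$ close to a subspace. The extragradient update pushes the trial points off this subspace, in a new direction each time. There we place a sharp bend of $f$ that makes the Newton step jump across the window. The bend vanishes on the subspace, so it does not raise the slope along the trajectory.

Theorem 3 concerns this particular search and $M=0$. We do not determine where, between $1/(1+2\sigma)$ and $\theta_0$, the logarithm first appears.

# Appendix

## A Proof of Lemma 1

Let $g=\nabla f(x_f^{k+1})$. From (3) and (5),
$$\eta_k(x^k-x^*)=\eta_k(x_f^{k+1}-x^*)+\beta_{k-1}(x_f^{k+1}-x_f^k)-\beta_kh^k.$$
Expanding $\|x^{k+1}-x^*\|^2$ and using convexity gives
$$\|x^{k+1}-x^*\|^2+2\beta_k(f(x_f^{k+1})-f^*)\le\|x^k-x^*\|^2+2\beta_{k-1}(f(x_f^k)-f^*)+2\beta_k\langle g,h^k\rangle+\eta_k^2\|g\|^2.$$
The last two terms equal $\alpha_k^{-2}(\|\lambda_kg+h^k\|^2-\|h^k\|^2)$, which is at most $-(1-\sigma^2)\xi_k^2$ by (4). Summing proves (6).

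In particular, $\|x^k-x^*\|\le R$ and $\xi_k\lesssim R$. The point $x_f^{k+1}$ is a convex combination of $x_f^k$ and $x^k+h^k/\alpha_k$. By induction, $\|x_f^k-x^*\|\le R+\sup_l\xi_l$, and so $\|w^k\|\lesssim R$.

Finally, $w^{k+1}-w^k=-\eta_kg-\alpha_kw^k-h^k$. Here $\|h^k\|\le\xi_k$, and (4) gives $\eta_k\|g\|\le2\xi_k$. ∎

## B Proof of Lemma 2

Fix a trial $(y,\lambda)$. Write $h=h_\lambda(y)$, $\bar h=P_{c_0\lambda}(y)-y$ and $\rho=\|\bar h\|$, with $c_0$ chosen below.

**Case (i).** Put
$$m=\frac{pM}{L_p},\qquad t=\frac{\lambda L_p\|h\|^{p-1}}{p!},\qquad t_+=\frac{\sigma}{m+1},\qquad t_-=\theta t_+.$$
The trial is small if $t<t_-$ and large if $t>t_+$. Let $A=1+mt$ and $A_\pm=1+mt_\pm$. Define $B>0$ by $B^2=(A_-^2+A_+^2)/2$, and take $c_0=1/B$. Since $mt_+<1$, we have $c_0\in[1/2,1]$.

The optimality conditions and (2) give
$$\|\lambda\nabla f(y+h)+Ah\|\le t\|h\|,\qquad\lambda\nabla f(y+\bar h)=-B\bar h.$$
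By monotonicity of $\nabla f$,
$$t\|h\|\,\|h-\bar h\|\ge\langle Ah-B\bar h,h-\bar h\rangle=\frac{A+B}2\|h-\bar h\|^2+\frac{A-B}2(\|h\|^2-\rho^2).$$
Maximizing over the value of $\|h-\bar h\|$ yields
$$(A^2-B^2)(\|h\|^2-\rho^2)\le t^2\|h\|^2.\tag{11}$$

Let $\chi=4(1-\theta)/p^2<1$. Wideness means $m\ge p/(2(1-\theta))$, so $(1-\theta)m^2\ge1/\chi$. Using $mt_+<1$ again,
$$A_+^2-B^2=B^2-A_-^2\ge m(1-\theta)t_+\ge t_+^2/\chi.$$
For a small trial, (11) therefore gives $\rho^2\le(1+\theta^2\chi)\|h\|^2$.

For a large trial, note that
$$\frac{A^2-B^2}{t^2}=m^2+\frac{2m}t-\frac{B^2-1}{t^2}$$
is concave in $1/t$. It is at least $1/\chi$ both at $1/t=0$ and at $1/t=1/t_+$, and hence between them. So (11) gives $\rho^2\ge(1-\chi)\|h\|^2$.

We may thus take $c_-^2=\theta^{2/(p-1)}(1+\theta^2\chi)$ and $c_+^2=1-\chi$. The inequality $c_-<c_+$ is equivalent to
$$1-\theta^{2/(p-1)}>\chi\big(1+\theta^{2+2/(p-1)}\big).$$
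For $p=2$, this reads $(1-\theta)(1+\theta)>(1-\theta)(1+\theta^4)$, which is true. For $p\ge3$, Bernoulli's inequality bounds the left side below by $2(1-\theta)/(p-1)\ge2\chi$, and the right side is less than $2\chi$.

**Case (ii).** Take $c_0=1$. The vectors $h$ and $\bar h$ are the zeros of
$$u\mapsto\nabla f(y)+\nabla^2f(y)u+u/\lambda\qquad\text{and}\qquad u\mapsto\nabla f(y+u)+u/\lambda.$$
Both maps are $1/\lambda$-strongly monotone, and they differ by at most $L_2\|u\|^2/2$. Hence
$$\|h-\bar h\|\le\frac{\lambda L_2}2\min\{\|h\|,\rho\}^2=\frac{\sigma}{r(\lambda)}\min\{\|h\|,\rho\}^2.$$
A small trial therefore has $\rho\le\theta(1+\sigma\theta)r(\lambda)$. A large trial has either $\rho\ge r(\lambda)$ or $r(\lambda)<\|h\|\le(1+\sigma)\rho$. Take $c_-=\theta(1+\sigma\theta)$ and $c_+=1/(1+\sigma)$. Then $c_-<\theta/(1-\sigma\theta)\le c_+$, because $\theta\le1/(1+2\sigma)$. ∎

## C Proof of Lemma 3

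Let $\alpha(\lambda)$ and $\beta(\lambda)$ be the values given by (3) for a trial stepsize $\lambda$, and let $y(\alpha)=x_f^k+\alpha w^k$. The function $\alpha(\lambda)$ is nondecreasing, and $\alpha(\lambda)/\sqrt\lambda=\beta(\lambda)^{-1/2}$ is decreasing.

Consider a bracket with $0<\lambda^-<\lambda^+\le(1+\delta)\lambda^-$. Then
$$\alpha(\lambda^-)\le\alpha(\lambda^+)\le(1+\delta)\alpha(\lambda^-).\tag{12}$$
Put $\nu=c_0\lambda^-$, $r=r(\lambda^-)$ and $\bar c=(c_-+c_+)/2$. Choose $\delta_0\in(0,1/8]$ with $(1+\delta_0)^{-p/(p-1)}c_+\ge\bar c$. For $\delta\le\delta_0$, Lemma 2 and the monotonicity of $\rho_\nu/\nu$ give
$$\rho_\nu\big(y(\alpha(\lambda^-))\big)\le c_-r,\qquad \rho_\nu\big(y(\alpha(\lambda^+))\big)\ge\frac{\lambda^-}{\lambda^+}c_+r(\lambda^+)\ge\bar c\,r.\tag{13}$$

**Termination.** Since $\rho_\nu$ is $1$-Lipschitz, (12) and (13) imply $(\bar c-c_-)r\le\delta\|w^k\|$. This fails as $\delta\to0$, so bisection ends.

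Halving ends by Lemma 2. Indeed, $\rho_{c_0\lambda}(y)\le\|y-x^*\|$ stays bounded, while $r(\lambda)\to\infty$ as $\lambda\to0$.

If iteration $0$ doubled forever, its small trials would have $h\to0$ and $\|\nabla f(x^0+h)\|\le2\|h\|/\lambda\to0$. This contradicts $\nabla f(x^0)\ne0$.

**The jump.** Choose $b^*$ with $2^{1-b^*}\le\delta_0$, and let $b_k\ge b^*$. The first bracket of the bisection has $\lambda^+=2\lambda^-$. So the bracket just before the accepted trial satisfies (12) and (13) with $\delta=2^{1-b_k}$.

Set $\alpha_k^-=\alpha(\lambda^-)$. By continuity, there is $\alpha_k^+\in(\alpha_k^-,\alpha(\lambda^+)]$ with $\rho_\nu(y(\alpha_k^+))=\bar c\,r$. Let $P_k^\pm=P_\nu(y(\alpha_k^\pm))$. Properties (9) follow from (12), from $r\asymp\alpha_k\xi_k$, and from $\nu\asymp\lambda_k$.

Monotonicity of $\nabla f$ gives
$$(\alpha_k^+-\alpha_k^-)\langle g_k^+-g_k^-,w^k\rangle\ge\nu\|g_k^+-g_k^-\|^2\ge\frac{(\bar c-c_-)^2r^2}{\nu}\gtrsim G_k\alpha_k\xi_k.$$
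Since $0<\alpha_k^+-\alpha_k^-\le\delta\alpha_k$, inequality (10) follows. ∎

## D Proof of Lemma 4

Let $i<j$ be consecutive elements of $\mathcal C$. Put
$$S=\sum_{l=i+1}^j\alpha_l,\qquad\Omega=\sum_{l=i}^j\omega_l.$$
Then $\alpha_j\le S$ and $\alpha_i\le2S$. For $i\le l\le j$, we have $\xi_l\le\Omega$ and, by Lemma 1, $\|w^l-w^j\|\lesssim\Omega$.

Use (9) and the identity $x_f^{l+1}-x_f^l=\alpha_lw^l+h^l$:
$$\begin{aligned}
P_j^--P_i^+&=\sum_{l=i+1}^j\alpha_lw^l+(\alpha_j^--\alpha_j)w^j-(\alpha_i^+-\alpha_i)w^i+\mathcal O\Big(\sum_{l=i}^j\alpha_l\xi_l\Big)\\
&=t\,w^j+\mathcal O(S\Omega).
\end{aligned}$$
Here $t=S+(\alpha_j^--\alpha_j)-(\alpha_i^+-\alpha_i)\ge5S/8$.

By monotonicity, $\langle g_j^--g_i^+,P_j^--P_i^+\rangle\ge0$. Dividing by $t$ gives $\langle g_i^+-g_j^-,w^j\rangle\lesssim G\Omega$. Since $\|w^i-w^j\|\lesssim\Omega$, it follows that
$$\langle g_i^+,w^i\rangle-\langle g_j^-,w^j\rangle\lesssim G\Omega.$$

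Sum this over all consecutive pairs in $\mathcal C$. Each $\omega_l$ is counted at most twice, and the two unmatched end terms are $\mathcal O(GR)$. Therefore
$$\sum_{k\in\mathcal C}\langle g_k^+-g_k^-,w^k\rangle\lesssim G\Big(R+\sum_{l\in E}\omega_l\Big).$$
Now apply (10) and divide by $G$. ∎

## E Proof of Theorem 1

Let $q=(p+1)/(p-1)\in(1,3]$. From $\lambda_k=\alpha_k^2\beta_k$ and $\|h^k\|\asymp r(\lambda_k)$, we obtain
$$\xi_k\asymp R\,N_k^{-1/2}(\alpha_kN_k)^{-q}.\tag{14}$$
Since $\alpha_0=1$ and $\xi_0\lesssim R$, this gives $N_k\ge N_0\gtrsim1$.

Fix an integer power of two $N$ for which the interval
$$E=\{1\le k\le K:\ N/2<N_k\le N\}$$
is nonempty. We have $\alpha_k\le\min\{1,\ln(\beta_k/\beta_{k-1})\}$, and $\beta_k$ varies by a bounded factor on $E$. Together with (6), this gives
$$\sum_{k\in E}\alpha_k\lesssim1,\qquad\sum_{k\in E}\xi_k^2\lesssim R^2.\tag{15}$$

For $j\in\mathbb Z$, let $E_j=\{k\in E:2^{j-1}<\alpha_kN\le2^j\}$. By (14), $\xi_k\asymp RN^{-1/2}2^{-qj}$ on $E_j$. The two bounds in (15) give $|E_j|\lesssim N2^{-j}$ and $|E_j|\lesssim N2^{2qj}$. Hence
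$$|E_j|\lesssim N2^{-|j|}.\tag{16}$$
In particular, $|E|\lesssim N$. The Cauchy–Schwarz inequality and (15) then give $\sum_{l\in E}\omega_l\lesssim R\sqrt N$.

On $E_j$, the stepsizes $\lambda_k=\alpha_k^2\beta_k$ are comparable, and so are the values $G_k$. Lemma 4, applied to $\{k\in E_j:b_k\ge b^*\}$, yields
$$\sum_{k\in E_j}2^{b_k}\lesssim|E_j|+N2^{qj}\lesssim N2^{3|j|}.$$
By Hölder's inequality and (16),
$$\sum_{k\in E_j}2^{b_k/5}\le|E_j|^{4/5}\Big(\sum_{k\in E_j}2^{b_k}\Big)^{1/5}\lesssim N2^{-|j|/5}.$$
Summing over $j$ and over the powers of two $N<2N_K$ proves the first claim. It also shows that $\sum_{k=1}^K(2+b_k)\lesssim N_K$.

It remains to bound the middle term of (8). By (16) and $1\lesssim N_0\le N_K$, we have $\sum_{k=0}^K|\log_2(\alpha_kN_k)|\lesssim N_K$. Also,
$$HR^{p-1}\lambda_k=(\alpha_kN_k)^2N_k^{3(p-1)/2},$$
and $N_k$ is increasing. Consequently,
$$\sum_{k=1}^K\Big|\log_2\frac{\lambda_k}{\lambda_{k-1}}\Big|\le4\sum_{k=0}^K|\log_2(\alpha_kN_k)|+\frac{3(p-1)}2\log_2\frac{N_K}{N_0}\lesssim N_K.\qquad∎$$

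## F Proof of Theorem 2

Every trial that is not large satisfies (4). Applying (6) as if that trial were accepted gives $f(\hat x)-f^*\le R^2/(2\beta)$, where $\beta\ge\lambda$ is its weight from (3). These weights increase from one such trial to the next. It therefore suffices to reach a non-large trial with $\beta\ge\bar\beta:=R^2/(2\epsilon)$.

If $\beta_0\ge\bar\beta$, two calls suffice. Otherwise, put $\bar N=(HR^{p-1}\bar\beta)^{2/(3p+1)}$. By Theorem 1, the completed iterations with $\beta_k<\bar\beta$ are finite in number and cost $\mathcal O(\bar N)$ calls. Let $K$ be the next iteration. Its starting stepsize satisfies $\lambda_{K-1}<\bar\beta$. It also satisfies $\lambda_{K-1}\gtrsim1/(HR^{p-1})$, by (7) and $\|h^{K-1}\|\lesssim R$.

Suppose first that doubling in iteration $K$ reaches a non-large trial with $\lambda\ge\bar\beta$. This takes at most $2+\log_2(\bar\beta/\lambda_{K-1})\lesssim1+\bar N$ trials, and we are done.

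Otherwise, every trial of iteration $K$ has $\lambda<2\bar\beta$. The iteration terminates by Lemma 3, and $\beta_K\ge\bar\beta$ by the choice of $K$. From (3), $\sqrt{\beta_K}\le\sqrt{\beta_{K-1}}+\sqrt{\lambda_K}$, so $\beta_K\le6\bar\beta$. Theorem 1 then bounds the cost of all iterations through $K$ by $\mathcal O(\bar N)$. ∎

## G Proof of Theorem 3

We construct a normalized instance with $x^0=0$ and rescale it in Step 6. The construction has an integer parameter $n$ and a constant $v\in(0,1/10]$ that depends only on $\sigma$. Asymptotic notation refers to $n\to\infty$ with $\sigma$ and $v$ fixed, and $n$ is assumed large.

### Step 1. The function

Let $\varphi(t)=t_+^3/3$. Fix a smooth convex function $\psi$ with $\psi(t)=t_+$ for $|t|\ge1$, and define
$$\Gamma(a,t)=|a|^3\psi(t/|a|),\qquad\Gamma(0,t)=0.$$
This function is convex in $t$ and equals $a^2t_+$ for $|t|\ge|a|$. It is positively homogeneous of degree three and smooth away from the origin, so its Hessian is Lipschitz. At $a=0$, its value, its gradient and all its second derivatives except $\Gamma_{aa}$ vanish.

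Put $\gamma=v/n$ and $W=n^{1/3}$. For $x=(u,a,z,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^n\times\mathbb R$, let
$$\begin{aligned}
F(x)={}&\sum_{i=1}^n\Big[-\gamma u_i+\varphi\big(u_i+a_i-v(n+i)\big)+\Gamma\Big(a_i,\ z_i+\frac{s-s_i}W\Big)\Big]\\
&-\gamma\sqrt n\,s+\varphi(s-4vn^{3/2}).
\end{aligned}$$
The parameters $s_1,\dots,s_n$ are rational and will be chosen in Step 5.

Since $n/W^3=1$, every vector $h$ satisfies
$$\sum_{i=1}^n\big(|h_{u_i}|+|h_{a_i}|+|h_{z_i}|+|h_s|/W\big)^3\le C\|h\|^3$$
with an absolute constant $C$. By Hölder's inequality, $\nabla^2F$ is therefore $L_F$-Lipschitz for an absolute constant $L_F$.

For fixed $a$, the function $F$ is convex in $(u,z,s)$. On the subspace $\{a=0\}$ it is separable. It is minimized there by the point $\bar x$ with
$$u_i=v(n+i)+\sqrt\gamma,\qquad z=0,\qquad s=4vn^{3/2}+(\gamma\sqrt n)^{1/2}.$$
This point satisfies $\|\bar x\|<R_n:=5vn^{3/2}$.

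The actual objective is
$$f(x)=F(x)+\frac\delta2\|x\|^2+\frac\Lambda2\|a\|^2+3L_F(\|x\|-D)_+^3,\tag{17}$$
where $\delta>0$ and $D>\max\{\|\bar x\|,\|\nabla^2F(0)\|/L_F\}$. Its Hessian is $L_0$-Lipschitz for an absolute constant $L_0$.

For $\|x\|\ge2D$, the Hessian of the last term is at least $\frac94L_F\|x\|I$, while $\|\nabla^2F(x)\|\le2L_F\|x\|$. For $\|x\|\le2D$, the $(u,z,s)$ block of $\nabla^2f$ is at least $\delta I$. By the Schur complement criterion, $f$ is strongly convex once $\Lambda$ is large enough.

As $\Lambda\to\infty$ with $\delta$ fixed, the minimizer of $f$ tends to its minimizer on $\{a=0\}$. The latter has norm at most $\|\bar x\|$, because on this subspace the terms added to $F$ increase with $\|x\|$. So, for large $\Lambda$, the minimizer of $f$ has norm at most $R_n$.

### Step 2. The limit run

We run Algorithm 1 with the window $\theta\kappa\le\lambda\|h\|\le\kappa$, where $\kappa\in[\sigma/L_0,\,2\sigma/L_0]$. Accepted Newton steps on $f$ then satisfy (4).

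Define the *limit run* by making two changes to the algorithm. The trial step is
$$h=\arg\min\Big\{\langle\nabla F(y),h\rangle+\tfrac12\langle\nabla^2F(y)h,h\rangle+\frac{\|h\|^2}{2\lambda}\ :\ h_a=-y_a\Big\}.\tag{18}$$
The update of $x^k$ after an accepted trial is
$$x^{k+1}=x^k+\eta_k(h/\lambda_k-e),\qquad e=\nabla F(y+h)-\nabla F(y)-\nabla^2F(y)h.\tag{19}$$

All stepsizes are dyadic rational multiples of the initial one, and the $s_i$ are rational. The possible values of $\lambda\|h\|$ therefore lie in a countable set that does not depend on $\kappa$ or $\theta$. Choose $\kappa$ so that neither $\kappa$ nor $\theta\kappa$ belongs to this set.

*Every finite initial part of a limit run is a limit of actual runs on functions (17), with the same stepsizes and trial outcomes.* To see this, take $D$ larger than the norms of all points in that part. Let $\delta\to0$, and let $\Lambda\to\infty$ fast enough for Step 1. After its $a$-rows are divided by $\Lambda$, the Newton system for $f$ converges to the nonsingular linear system defining (18). Inside the ball of radius $D$, an actual Newton step satisfies $\nabla f(y+h)=-h/\lambda+e$, which gives (19). No trial of the limit run lies on the boundary of the window, so the claim follows by induction on the trials.

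In particular, every limit run satisfies
$$\sum_k\xi_k^2\le\frac{25v^2n^3}{1-\sigma^2}.\tag{20}$$
From now on we study the iterations of the limit run with $\beta_{k-1}\le3n^2$. Steps 3 and 4 hold for every choice of the $s_i$.

### Step 3. Free motion

Define $X_0=0$ and $X_{k+1}=Y_k(\lambda_k)+\lambda_k$, where
$$Y_k(\lambda)=X_k+\alpha(\lambda)(\beta_{k-1}-X_k)$$
and $\alpha(\lambda)$ is given by (3). This is the motion of a coordinate with constant gradient $-1$. From (3), $\beta_kX_{k+1}=\beta_{k-1}X_k+\eta_k\beta_k$. Hence
$$X_{k+1}=\frac{\beta_k}2+\frac1{2\beta_k}\sum_{l\le k}\eta_l^2.\tag{21}$$
It follows that $X_k\le\beta_{k-1}$ and $X_k\le Y_k(\lambda_k)\le X_{k+1}$.

Call the index $i$ *untouched* at iteration $k$ if $\gamma X_k\le v(n+i)$. Induction using (18) and (19) shows the following for an untouched index:

- the $u_i$-coordinates of $x_f^k$ and $x^k$ are $\gamma X_k$ and $\gamma\beta_{k-1}$;
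- the $a_i$- and $z_i$-coordinates of both points vanish.

Every trial of iteration $k$ then has $h_{a_i}=h_{z_i}=0$ and
$$h_{u_i}=\frac{\gamma-t_+^2}{1/\lambda+2t_+},\qquad t=\gamma Y_k(\lambda)-v(n+i).\tag{22}$$

**Stepsizes.** Put $\bar\lambda=\sqrt{\kappa/\gamma}=\mathcal O(\sqrt n)$. We claim that all non-large trials have $\lambda\le\bar\lambda$, and that all trials with $k\ge1$ have $\lambda\le2\bar\lambda$.

For $k=0$, (22) gives $h_{u_n}=\lambda\gamma$, which proves the claim. For $k\ge1$, argue by induction on the trials. A trial with $\lambda\le2\bar\lambda$ has $\eta=\mathcal O(n^{5/4})$, so (21) gives $Y_k(\lambda)+\lambda\le1.6n^2$. Again $h_{u_n}=\lambda\gamma$, and the trial is large unless $\lambda\le\bar\lambda$. The next trial therefore has $\lambda\le2\bar\lambda$. This proves the claim, and with it
$$\eta_k=\mathcal O(n^{5/4}),\qquad X_{k+1}=\beta_k/2+\mathcal O(n^{5/4}).\tag{23}$$

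Each search terminates, since doubling is bounded and $\lambda\|h\|$ is continuous in $\lambda$ and tends to zero as $\lambda\to0$. By (20), the accepted stepsizes are bounded away from zero. Thus $\beta_k$ exceeds $3n^2$ after finitely many iterations.

**Objective gap.** Every answer $\hat x$ produced in these iterations has $a=0$. It also has $u_i\le1.6vn$ for all $i\ge0.8n$. Each of these coordinates contributes at least $0.2v^2$ to the gap, so
$$F(\hat x)-F(\bar x)\ge v^2n/25.\tag{24}$$

**The coordinate $s$.** We claim that
$$(x_f^{k+1})_s\le\gamma\sqrt n\,\beta_k/2+o(n^{3/2}),\qquad (x^{k+1})_s=\gamma\sqrt n\,\beta_k.\tag{25}$$
The first relation implies $(x_f^{k+1})_s<4vn^{3/2}$. Since $x_f^{k+1}$ has $a=0$, we then get $h_s/\lambda_k-e_s=-\partial_sF(x_f^{k+1})=\gamma\sqrt n$. This gives the inductive step for the second relation.

For the first relation, suppose that $\beta_k\le n^2$. Then all indices are untouched, so $(x_f^{k+1})_s=\gamma\sqrt nX_{k+1}$ and (23) applies. If $\beta_k>n^2$, then (20) and (23) give
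$$\begin{aligned}
(x_f^{k+1})_s&=\frac1{\beta_k}\sum_{l\le k}\big(\eta_l(x^l)_s+\beta_lh^l_s\big)\le\frac{\gamma\sqrt n\,\beta_k}2+\frac1{\beta_k}\sum_{l\le k}\eta_l\xi_l\\
&\le\frac{\gamma\sqrt n\,\beta_k}2+\Big(\frac{\max_l\eta_l}{\beta_k}\sum_{l\le k}\xi_l^2\Big)^{1/2}=\frac{\gamma\sqrt n\,\beta_k}2+\mathcal O(n^{9/8}).
\end{aligned}$$

### Step 4. Most iterations meet a new index

Let $I=\{k:2n^2\le\beta_{k-1}\le3n^2\}$. Consider a trial with $k\in I$ and $\lambda\ge9$. It has $\eta\ge3\sqrt2\,n$, so (23) gives
$$Y_k(\lambda)-X_k=(1/2+o(1))\,\eta>2n.$$
Also, $X_k\ge n^2$ and $Y_k(\lambda)\le1.6n^2$. Hence some untouched index $i$ has $t\in[v,2v)$ in (22). For this index,
$$v^2\le-h_{u_i}\le t/2<v.\tag{26}$$

Take $v$ small enough that $\lambda^*:=\kappa/v^2\ge9$. By (26), every trial in $I$ with $\lambda>\lambda^*$ is large. Thus $\eta_k\le2n\sqrt{\lambda^*}$ on $I$. Since $\sum_{k\in I}\eta_k=(1+o(1))n^2$, we obtain
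$$|I|\ge\frac{vn}{3\sqrt\kappa}.\tag{27}$$

Call $k\in I$ *short* if $\lambda_k\le9$. For $\theta\ge1/2$, a short iteration has
$$\xi_k^2=\frac{\beta_k\|h^k\|^2}{\lambda_k}\ge\frac{n^2\kappa^2}{2\cdot9^3}.$$
By (20), there are at most $C_\sigma v^2n$ short iterations, where $C_\sigma$ depends only on $\sigma$. Now fix $v$ so small that, by (27), at most a quarter of $I$ is short. This choice is uniform over the allowed values of $\kappa$. Then choose $\theta_0\in[1/2,1)$ such that
$$(1-\theta_0^2)(2\sigma/L_0)^2\le v^{16}/2.\tag{28}$$

### Step 5. Forcing a long search

Let $J=\lfloor\frac17\log_2n\rfloor$. Start with all $s_i=0$ and process the iterations in order.

Suppose that $k-1,k\in I$ and that iteration $k-1$ is not short. Let $i$ be the index supplied by (26) for its accepted trial. All trials through iteration $k-1$ had $y_{a_i}=0$, so changing $s_i$ does not affect them or the resulting iterates. Different iterations supply different indices, because $i$ is no longer untouched afterwards. We will choose $s_i$ so that **either $T^k>J$ or iteration $k$ is short**.

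**The displacement.** At the accepted trial of iteration $k-1$, (26) shows that the argument of $\varphi$ stays positive. Therefore
$$e_{a_i}=\varphi'(t+h_{u_i})-\varphi'(t)-\varphi''(t)h_{u_i}=h_{u_i}^2\in[v^4,v^2].$$
By (19), a trial of iteration $k$ has $y_{z_i}=0$ and $y_{a_i}=-\alpha(\lambda)\eta_{k-1}e_{a_i}$. Moreover, $\alpha(\lambda)\eta_{k-1}=(1+o(1))\sqrt{\lambda\lambda_{k-1}}$. Hence
$$v^4\le|y_{a_i}|\le\mathcal O(1)\qquad\text{for }\lambda\in[9/2,\,2\lambda^*].\tag{29}$$

**The two possible steps.** Let $h^{\rm off}$ be the step (18) with the $i$-th term $\Gamma$ deleted. Let $h^{\rm on}$ be the step with this term replaced by $a_i^2(z_i+(s-s_i)/W)$. The actual step is $h^{\rm off}$ if $y_s-s_i<-W|y_{a_i}|$, and it is $h^{\rm on}$ if $y_s-s_i>W|y_{a_i}|$.

When $h_a=-a$, the quadratic Taylor model of $a^2t$ equals $-a^2h_t$ plus a constant. It follows that
$$h^{\rm on}=h^{\rm off}+y_{a_i}^2\,(S+\lambda^{-1}\mathrm{Id})^{-1}\big(\mathbf e_{z_i}+\mathbf e_s/W\big).$$
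Here $\mathbf e_{z_i}$ and $\mathbf e_s$ are coordinate vectors, and $S\succeq0$ is the $(u,z,s)$ block of the Hessian with the $i$-th term $\Gamma$ deleted. Neither step depends on $s_i$. Since $S\mathbf e_{z_i}=0$ and $h^{\rm off}_{z_i}=0$,
$$\lambda\|h^{\rm on}\|\ge\big(\lambda^2\|h^{\rm off}\|^2+\lambda^4y_{a_i}^4\big)^{1/2}-\lambda^2y_{a_i}^2/W.$$
Combining this with (28) and (29), we get for $\lambda\in[9/2,2\lambda^*]$:
$$\lambda\|h^{\rm off}\|\ge\theta\kappa\quad\Longrightarrow\quad\lambda\|h^{\rm on}\|\ge(\kappa^2+v^{16}/2)^{1/2}-o(1)>\kappa.\tag{30}$$

**The choice of $s_i$.** Simulate the search of iteration $k$ with the following labels: a trial is small if $\lambda\|h^{\rm off}\|<\theta\kappa$, and large otherwise. Stop after $J$ trials, or earlier at the first large label with $\lambda\le9$.

The simulation starts at $\lambda_{k-1}\in(9,\lambda^*]$. By (26), small labels occur only for $\lambda\le\lambda^*$. Hence all simulated trials lie in $[9/2,2\lambda^*]$, and a large label appears within $\mathcal O(1)$ trials. The final bracket, in which $\lambda^-$ may be $0$, satisfies $\lambda^+-\lambda^-\ge2^{-J}$.

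By (25), $w_s^k\ge vn^{3/2}/2$. The identity $\lambda=\beta_{k-1}\alpha^2/(1-\alpha)$ shows that $\alpha'(\lambda)=\Omega(1/n)$ on $(0,2\lambda^*]$. The values of $y_s$ at $\lambda^-$ and $\lambda^+$ therefore differ by
$$\Omega(n^{1/2}2^{-J})=\Omega(n^{5/14}).$$
This is of larger order than $W=n^{1/3}$. Choose a rational $s_i$ in the middle third of the interval between these two values.

With this choice, every trial labelled small has step $h^{\rm off}$ and is indeed small. Every trial labelled large has step $h^{\rm on}$ and is indeed large, by (30). So the search follows the simulation. Either it rejects $J$ trials, or it accepts some $\lambda_k<9$.

### Step 6. Counting and rescaling

Apply Step 4 to the final choice of the $s_i$. At least $|I|/2-1$ indices $k$ have $k-1,k\in I$ with neither iteration short. Each of them has $T^k>J$. By (27), the limit run makes $\Omega(n\log n)$ trials in iterations $k\ge1$ while (24) holds.

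Recall that $f\ge F$ and $\min f\le F(\bar x)+\delta\|\bar x\|^2/2$. By Step 2, some convex function (17) produces the same trials, and all its answers during these trials have gap at least $v^2n/30$.

Finally, put $\tau_0=R/R_n$ and $\mu=L_2\tau_0/(2L_0)$. For $\tau\in[\tau_0/2,\tau_0]$, consider
$$\tilde f(x)=\mu\tau^2f(x/\tau).$$
This function has an $L_2$-Lipschitz Hessian and a minimizer of norm at most $R$. Running Algorithm 1 on $\tilde f$ is equivalent to running it on $f$ with initial stepsize $\mu\lambda_{-1}$ and with $\kappa=\sigma\tau_0/(L_0\tau)$. The initial stepsize does not depend on $\tau$, so a suitable $\tau$ realizes the value of $\kappa$ chosen in Step 2.

The gap for $\tilde f$ is at least
$$\mu\tau^2v^2n/30\ge c_\sigma L_2R^3n^{-7/2},$$
where $c_\sigma>0$ depends only on $\sigma$. Take $n=\lfloor(c_\sigma Q/2)^{2/7}\rfloor$. Then the gap exceeds $\epsilon$, the dimension is $3n+1=\mathcal O(Q^{2/7})$, and the number of oracle calls is $\Omega(Q^{2/7}\log Q)$. ∎
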